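\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\pf}{\noindent{\bf Proof:} }
\def\id{\mathrm{id}}
\def\OPT{\mathrm{OPT}}
\def\mc{\mathrm{maxcut}}
\def\Ex{\mathbf{E}\,}
\def\cL{\mathcal{L}}
\def\cG{\mathcal{G}}

\title{A dichotomy for ratio problems in clustering and imaging:\\
One linear program for all the tractable cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Criteria for clustering and image segmentation often weigh two goals
against each other by taking their ratio. Some of these, such as ratio
regions, can be optimized in polynomial time. Others that look much the
same, such as ratio cut, are NP-hard. We classify all criteria of this
kind. Fix any finite set of labels and any finite list of rational valued
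terms on at most $r$ variables, with nonnegative terms in the numerator.
Then either one explicit linear program of size $n^{O(r)}$ gives the exact
optimum of every instance, or the optimum is NP-hard to approximate within
some constant factor. It is decidable which case holds. The linear program
also solves the tractable problems whose linearization is NP-hard.

The result follows from a dichotomy for nonnegativity. For any finite list
of terms, either every nonnegative function composed of them is a sum of
nonnegative functions of at most $2r$ variables, or recognizing the
nonnegative functions is coNP-complete.
\end{abstract}

\section{Introduction}

A good segment of an image is weakly attached to its surroundings, and it
is also large or coherent. Dividing a measure of the first property by a
measure of the second gives a single objective, with no trade-off parameter
to tune. Many such objectives have been proposed, and their complexity has
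been settled one at a time.

The answers are hard to guess. Hochbaum \cite{Hoc} showed that a variant of
normalized cut, which had been considered intractable, is solved by a
parametric minimum cut, as is the ratio regions problem. The similar ratio
cut problem is NP-hard \cite{WS}. The standard tool for a ratio $f/g$ is to
minimize the {\em linearization} $f-\lambda g$ \cite{Din,Meg}, and
Hochbaum points out that this can be harder than the ratio problem itself.
Her discussion raises two questions. Which ratio problems are solvable in
polynomial time? And if linearizing does not solve them all, is there a
method that does?

We answer both questions for ratios of weighted sums of local terms. The
number of labels is arbitrary, so multi-segment problems are included. So
are higher order terms, seeds, negative terms in the denominator, and
weights shared between numerator and denominator. Unless P$=$NP, every
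tractable problem in this class is solved by the same linear program, and
none of the others has a polynomial time approximation scheme. To our
knowledge no such classification was known even for two labels.

For a sum without a denominator, the classification is the theorem of
Thapper and \v{Z}ivn\'y \cite{TZ}, which we use. The obstacle to extending
it is the trivial solution. The empty segment typically has ratio $0/0$,
and so gives $f-\lambda g$ the value zero for every $\lambda$. One must
decide whether any solution is better than the trivial one, and this can be
easy when finding the best solution is hard. In a hardness proof, the part
of the instance that is meant to supply fixed labels can collapse to the
trivial solution. The only safe gadgets are therefore those that are
nonnegative everywhere. If such gadgets yield no hardness, we learn
something about nonnegative sums, but the individual terms may still be
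intractable. The main work is to turn that information into an algorithm.

We do so through a symmetry property. We show that a symmetric instance
with a negative solution either has a symmetric negative solution, or has a
negative solution that hinges on a single variable. A fractional solution
of the linear program defines such an instance. The first outcome rounds
the fractional solution. The second identifies a variable that can be made
a seed, and this can happen at most $r$ times.

\section{Notation}

For a graph $G=(V,E)$ with nonnegative edge weights, $C(S,\bar S)$ is the
weight of the edges leaving $S$, and $C(S,S)$ is the weight of the edges
inside $S$. For node weights $d$ we write $d(S)=\sum_{i\in S}d_i$.

Let $D$ be a finite set of {\em labels}. A {\em labeling} of a finite set
$V$ of variables is a map $x:V\to D$. A {\em ratio language} $\cL$ of arity
$r$ is a finite set of pairs $(\phi,\psi)$ of functions
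$D^k\to\mathbb{Q}$, where $\phi\ge0$ and $1\le k\le r$ may depend on the
pair. An instance on $n$ variables lists pairs $(\phi_j,\psi_j)\in\cL$,
rational weights $w_j\ge0$, and tuples $t_j$ of variables, with repetitions
allowed. It defines
\[
f(x)=\sum_j w_j\phi_j(x(t_j)),\qquad g(x)=\sum_j w_j\psi_j(x(t_j)),\qquad
\OPT=\min_{x:\,g(x)>0}\frac{f(x)}{g(x)} .
\]
The minimum of the empty set is $\infty$. Independent weights in the
numerator and denominator are modeled by pairs $(\phi,0)$ and $(0,\psi)$.
A {\em seed} is a variable whose label is prescribed. Seeds are modeled by
adding to $\cL$ the pairs obtained by substituting the prescribed labels,
with constants regarded as unary functions.

An operation $p:D^m\to D$ acts on $m$ labelings variable by variable. It is
{\em symmetric} if its value does not depend on the order of the arguments,
and {\em idempotent} if $p(a,\ldots,a)=a$ for all $a$. A {\em map} is a
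unary operation $h$, and we write $hx$ for $h\circ x$.

\section{Several ratio problems}

\subsection{Problems solved by linearizing}

The normalized cut variant of \cite{Hoc} minimizes $C(S,\bar S)/C(S,S)$
subject to seeds. With $D=\{0,1\}$ it is generated by the pair
$(|x-y|,\,xy)$. The ratio regions problem \cite{Cox,Hoc} minimizes
$C(S,\bar S)/d(S)$ subject to seeds, and the densest subgraph problem
\cite{Gol} minimizes $|S|/C(S,S)$. In all three the linearization is a
minimum cut problem.

\subsection{Hard problems}

The ratio cut problem \cite{WS} minimizes $C_1(S,\bar S)/C_2(S,\bar S)$ for
two sets of edge weights. It is the sparsest cut problem with general
demands, and it contains the normalized cut of Shi and Malik \cite{SM}. The
QP-Ratio problem \cite{BCMV} maximizes
$\sum_{i\ne j}a_{ij}x_ix_j/\sum_i x_i^2$ over $x\in\{-1,0,1\}^n$, and fits
our form after inversion. Both are NP-hard.

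\subsection{Easy problems with a hard linearization}\label{sec:easy}

Consider $d(S)/C(S,\bar S)$ with $d\ge0$. Its linearization contains
maximum cut. Yet a single node is optimal, since $C(S,\bar S)$ is at most
the sum of the degrees in $S$.

Next consider disjoint segments $S_1,\ldots,S_k$ that avoid a set of
background seeds. Give each segment its own node weights $d^a\ge0$, and
minimize the pooled ratio $\sum_aC(S_a,\bar S_a)/\sum_a d^a(S_a)$. For
$k\ge3$ the linearization contains the NP-hard multiway cut problem
\cite{DJPSY}. Yet the pooled ratio is at least the best of the $k$ separate
ratios, so $k$ ratio regions computations solve the problem.

\subsection{Earlier classifications}

With a constant denominator our problem is the finite-valued constraint
satisfaction problem classified in \cite{TZ}. Kolmogorov, Krokhin and
Rol\'{\i}nek \cite{KKR} treat sums with hard constraints. Fulla, Uppman and
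\v{Z}ivn\'y \cite{FUZ} classify two-label sums when the constant labelings
are forbidden. Barto et al.\ \cite{BBKVZ} develop reductions for sums with
fixed thresholds. None of these works classifies ratios. The examples above
show that applying the criterion of \cite{TZ} to the linearization gives
the wrong boundary.

\subsection{Overview}

Table \ref{tab:1} collects the examples. All of them fall under the
following theorem.

\begin{table}[htb]
\begin{center}\begin{footnotesize}
\begin{tabular}{|l|l|l|l|}\hline
{\bf Problem}&{\bf Minimize}&{\bf Linearization}&{\bf Ratio}\\ \hline\hline
Normalized cut variant&$C(S,\bar S)/C(S,S)$&polynomial&polynomial\\
Ratio regions&$C(S,\bar S)/d(S)$&polynomial&polynomial\\
Densest subgraph&$|S|/C(S,S)$&polynomial&polynomial\\
Weight per boundary&$d(S)/C(S,\bar S)$&NP-hard&polynomial\\
Pooled regions&$\sum C(S_a,\bar S_a)/\sum d^a(S_a)$&NP-hard&polynomial\\
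Ratio cut&$C_1(S,\bar S)/C_2(S,\bar S)$&NP-hard&NP-hard\\
QP-Ratio&$\sum x_i^2/\sum a_{ij}x_ix_j$&NP-hard&NP-hard\\ \hline
\end{tabular}
\caption{Ratio problems and their linearizations.}\label{tab:1}
\end{footnotesize}\end{center}
\end{table}

\begin{thm}\label{thm:main}
For every ratio language $\cL$ of arity $r$, one of the following holds.
\begin{enumerate}
\item[(a)] On every instance, $\OPT$ is the value of the linear program
{\rm (LP)} of Section \ref{sec:lp}, which has $O((n|D|)^{2r})$ variables.
An optimal labeling is found by solving $O(n|D|^2)$ such programs.
\item[(b)] For some $\varepsilon>0$ it is NP-hard to approximate $\OPT$
within a factor $1+\varepsilon$.
\end{enumerate}
There is an algorithm that, given $\cL$, names an alternative that holds.
\end{thm}

The criterion is defined in Section \ref{sec:frames}. Hardness is proved in
Section \ref{sec:hard}, and exactness of the linear program in Sections
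\ref{sec:sym} and \ref{sec:exact}.

\section{The solution approach}

\subsection{The sign of the linearization}

Let $\Gamma$ be a set of rational valued functions on $D$. An {\em energy}
of $\Gamma$ is a function $F(x)=\sum_jw_j\gamma_j(x(t_j))$ with
$\gamma_j\in\Gamma$ and rational $w_j\ge0$. Energies are closed under
nonnegative rational combinations and under {\em substitution}, that is,
renaming and identifying variables. An energy is {\em nonnegative} if
$F(x)\ge0$ for all labelings $x$. Its terms need not be nonnegative.

For rational $\lambda>0$ let
$\Gamma_\lambda=\{\phi-\lambda\psi:(\phi,\psi)\in\cL\}$. Its energies are
the functions $f-\lambda g$. Since $f\ge0$, we have $\OPT\ge\lambda$ if and
only if $f-\lambda g$ is nonnegative. We therefore study nonnegativity for
an arbitrary finite set $\Gamma$ of functions of arity at most $r$. Unless
stated otherwise, energies are those of $\Gamma$.

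\subsection{The linear programming formulation}\label{sec:lp}

A {\em local distribution} $\xi$ of level $k$ assigns a probability
distribution $\xi_T$ on $D^T$ to every set $T$ of at most $k$ variables, so
that $\xi_{T'}$ is the marginal of $\xi_T$ whenever $T'\subset T$. These
are the solutions of the Sherali--Adams relaxation \cite{SA}. For $k\ge r$,
let $\xi(F)$ be the weighted sum of the expectations of the terms of $F$.

Rescaling level $2r$ as in Charnes and Cooper \cite{CC} gives
\[
\begin{array}{rl}
\mbox{(LP)}\quad\min&\xi(f)\\
\mbox{subject to}&\xi(g)=1\\
&\sum_{a\in D}\xi_{T\cup\{v\}}(x,a)=\xi_T(x)\quad
 \mbox{for }|T|<2r,\ v\notin T,\ x\in D^T\\
&\xi\ge0 .
\end{array}
\]
Its feasible solutions are positive multiples of local distributions.
Relaxations of this form are familiar for sparsest cut \cite{GTW} and in
fractional programming \cite{HLT}. Our contribution is the proof of
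exactness.

\begin{lem}\label{lem:vanish}
If an energy $F$ vanishes on $Z^V$, and a local distribution $\xi$ of level
at least $r$ uses only labels in $Z$, then $\xi(F)=0$.
\end{lem}
\pf Fix $c\in Z$. The products of indicators $\prod_{v\in T}[x_v=a_v]$,
with $T\subseteq V$ and $a_v\in Z\setminus\{c\}$, form a basis of the
functions on $Z^V$. Each term of $F$ expands into products on its own
variables. The value $\xi(F)$ is obtained by replacing each product by its
expectation under $\xi_T$, and the total coefficient of each product is
zero. \qed

\subsection{The classification of sums}

We use the results of \cite{KTZ,TZ} in the following form.

\begin{thm}[\cite{KTZ,TZ}]\label{thm:TZ}
Let $\Lambda$ be a set of rational valued functions on a finite label set
$B$, closed under fixing some of the arguments to labels. One of the
following holds.
\begin{enumerate}
\item[(i)] For every $m\ge2$ there is a random symmetric operation
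$p:B^m\to B$ such that, for all $F\in\Lambda$ and all $x^1,\ldots,x^m$,
\begin{equation}\label{eq:avg}
\Ex F(p(x^1,\ldots,x^m))\le\frac1m\sum_{i=1}^mF(x^i).
\end{equation}
\item[(ii)] There are rationals $\alpha$ and $\beta>0$, and an energy of
$\Lambda$ with two marked variables, with this property. For every graph
$G=(V,E)$, placing a copy on each edge, with the marked variables at its
ends, gives an energy with minimum $\alpha|E|-\beta\,\mc(G)$.
\end{enumerate}
Moreover, (i) holds whenever it holds for $m=2$.
\end{thm}

Here is how this form follows from the cited statements, numbered as in
their arXiv versions. If (i) fails, then by compactness it fails for a
finite $\Lambda_0\subseteq\Lambda$, which we close under fixing arguments.
By \cite[Theorem 5]{KTZ} it fails already for $m=2$. By \cite[Theorem 6,
Lemmas 1 and 3]{TZ} there is $B'\subseteq B$ with two properties. First,
restricting the labels to $B'$ preserves the minimum of every energy of
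$\Lambda_0$. Second, minimizing such energies over auxiliary variables in
$B'$ yields functions $\gamma_1,\gamma_2$ on $B'$ with
$\arg\min\gamma_1=\{a,b\}$ and
$\gamma_2(a,b)=\gamma_2(b,a)<\gamma_2(a,a)=\gamma_2(b,b)$. For a large
constant $L$, the gadget $\gamma_2(x,y)+L\gamma_1(x)+L\gamma_1(y)$ gives
(ii).

\section{The tractability criterion}\label{sec:frames}

This section adapts three standard devices: large penalties, the indicator
construction \cite{JCG}, and the simulation of constants in a core
\cite{BJK,HKP}. The usual core may consist of the trivial label alone. Its
place is taken by a family of label sets that we call frames.

\subsection{Faces and null labelings}

A {\em face} is the set of zeros of a nonnegative energy. Intersections of
faces are faces. We use the next lemma repeatedly.

\begin{lem}\label{lem:pen}
If an energy $F$ is nonnegative on a face $X$, then it agrees on $X$ with a
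nonnegative energy, and its zeros in $X$ form a face.
\end{lem}
\pf Let $X$ be the zero set of the nonnegative energy $P$. For large $L$,
the energy $F+LP$ is positive outside $X$. \qed

A set $Z\subseteq D$ is {\em null} if every nonnegative energy vanishes on
all labelings with labels in $Z$. The empty set is null, and so is every
subset of a null set. A labeling is null if its image is null. Null
labelings play the role of trivial solutions, and they belong to every
face. An energy is {\em balanced} if it vanishes on all null labelings.

If a labeling of $V$ is not null, then by substitution some nonnegative
energy on $V$ is positive at it. Summing, we get a nonnegative energy on
$V$ that is positive exactly on the non-null labelings. We call any such
energy a {\em mass}. In particular, the null labelings of $V$ form a face.

An operation on $D$ is {\em admissible} if every face is closed under it.
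Projections are admissible, as are compositions of admissible operations
and operations with null image.

\begin{lem}\label{lem:ind}
The admissible $m$-ary operations, viewed as labelings of the variable set
$D^m$, form a face.
\end{lem}
\pf If $q$ is not admissible, some nonnegative energy vanishes at
$x^1,\ldots,x^m$ and is positive at $q(x^1,\ldots,x^m)$. Substitute
$(x^1_v,\ldots,x^m_v)\in D^m$ for each variable $v$. The resulting energy
is positive at $q$. It vanishes at the projections, and hence at all
admissible operations. Sum these energies over $q$. \qed

\subsection{Frames}

We now use labels also as names of variables. For an energy $\mu$ on a
variable set $B\subseteq D$ and a map $h$, we write $\mu(h)$ for
$\mu(h|_B)$. A non-null set $B\subseteq D$ is a {\em frame} if:
\begin{enumerate}
\item[(F1)] Some admissible map $e:D\to B$ is the identity on $B$.
\item[(F2)] For every admissible map $h$ with $h(B)$ non-null, there is an
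admissible map $h^-$ such that $h^-h$ is the identity on $B$.
\item[(F3)] There are a mass $\mu$ and an energy $\bar\mu$ on the variable
set $B$ with $\bar\mu(h)=-\mu(h)$ for all admissible maps $h$.
\end{enumerate}
We scale so that $\mu(\id)=1$. Composing with $e$, we take $h^-$ to have
values in $B$. By (F3), as long as $h$ is admissible we may subtract
multiples of $\mu(h)$ from an energy and still have an energy.

\begin{lem}\label{lem:exist}
Let $s$ be a non-null labeling, $M$ a mass, and $H$ an energy with
$H(hs)=-M(hs)$ for all admissible maps $h$. Then there is an admissible map
$h$ such that $hs$ is non-null and $h(D)$ is contained in a frame.
\end{lem}
\pf Let $O(y)=\{hy:h\mbox{ admissible}\}$. Choose a non-null
$s'=h_1s\in O(s)$ with $|O(s')|$ smallest. Among the admissible maps that
fix $s'$, choose $e$ with smallest image $B$. Replacing $e$ by a power, we
may assume that it is the identity on $B$. The set $B$ contains the labels
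of $s'$, so it is non-null. We show that it is a frame; the map $eh_1$ then
proves the lemma.

Let $h$ be admissible with $hs'$ non-null. Then $O(hs')=O(s')$, so
$h'hs'=s'$ for some admissible $h'$. The map $eh'he$ fixes $s'$, so its
image is all of $B$. Hence $eh'h$ permutes $B$, and one of its powers is
the identity on $B$. This gives an inverse $h^-$ as in (F2).

Let $\mu$ be a mass on $B$. Let $\rho>0$ be the minimum of $\mu(h)/M(hs')$
over admissible $h$ with $hs'$ non-null, attained at $h_0$. The energy
$\mu(h)+\rho H(hs')$ is nonnegative on the face of admissible maps and
vanishes at $h_0$. By Lemma \ref{lem:pen} it vanishes at $hh_0^-h_0$ for
every admissible $h$. This map agrees with $h$ on $B$, and the energy
depends only on the restriction to $B$. Thus
\[
\mu(h)=\rho M(hs')=-\rho H(hs')\quad\mbox{for all admissible }h.
\]
This proves (F3). It also shows that $hs'$ is non-null whenever $h(B)$ is,
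which completes (F2). \qed

The next lemma says that the variables of a frame act as seeds, up to a
scale factor that may be zero.

\begin{lem}\label{lem:seed}
Let $B$ be a frame and $h$ an admissible map.
\begin{enumerate}
\item[(a)] For every nonnegative energy $F$ on a disjoint union $B\cup U$,
\[
\min_{u\in D^U}F(h,u)=\mu(h)\min_{u\in B^U}F(\id,u).
\]
\item[(b)] If $F$ is a nonnegative energy and $s$ has labels in $B$, then
$F(hs)=\mu(h)F(s)$.
\item[(c)] If $h(B)\subseteq B$, then $\mu(h)\in\{0,1\}$.
\end{enumerate}
\end{lem}
\pf Let $\rho$ be the minimum of $F(h',u)/\mu(h')$ over all $u$ and all
admissible $h'$ with $\mu(h')>0$, attained at $(h_0,u_0)$. By Lemmas
\ref{lem:pen} and \ref{lem:ind}, the labelings $(h',u)$ with $h'$
admissible and $F(h',u)=\rho\mu(h')$ form a face. Applying $h_0^-$ gives
$F(\id,u_1)=\rho$ with $u_1=h_0^-u_0\in B^U$. Applying $h$ next gives
$F(h,hu_1)=\rho\mu(h)$. This proves (a).

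Part (b) is the case $U=\emptyset$, after substituting $s_v$ for each
variable $v$. For (c), if $\mu(h)>0$ then $h$ permutes $B$ by (F2). By (b),
$\mu(h^j)=\mu(h)^j$, and some power of $h$ is the identity on $B$. \qed

\subsection{Tame sets of functions}

We call $\Gamma$ {\em tame} if for every frame $B$ and every $m\ge2$ there
is a random symmetric idempotent operation $p:B^m\to B$ that satisfies
(\ref{eq:avg}) for all {\em nonnegative energies} $F$ and all labelings
$x^i$ with labels in $B$. Each operation of positive probability then maps
$B$-valued members of a face to a member of that face.

The functions in $\Gamma$ need not satisfy (\ref{eq:avg}). In the first
example of Section \ref{sec:easy} the nonnegative energies are monotone, so
$p=\min$ works, although $\Gamma$ contains the maximum cut term.

For a frame $B$, let $\Lambda_B$ consist of the functions obtained from
nonnegative energies by fixing some variables, possibly none, to labels in
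$B$ and restricting the others to $B$.

\begin{lem}\label{lem:tame}
$\Gamma$ is tame if and only if every $\Lambda_B$ satisfies Theorem
\ref{thm:TZ}(i). It suffices to verify tameness for $m=2$.
\end{lem}
\pf For idempotent operations, (\ref{eq:avg}) is preserved when variables
are fixed. Conversely, let $p$ satisfy (\ref{eq:avg}) for $\Lambda_B$.
Given a nonnegative $F$ and $x^1,\ldots,x^m$, fix the variables on which
all the $x^i$ agree and apply (\ref{eq:avg}) to the resulting function.
This gives (\ref{eq:avg}) for $F$, with $p$ redefined on the diagonal by
$p(b,\ldots,b)=b$. Both arguments keep $m$ fixed, so the last claim follows
from Theorem \ref{thm:TZ}. \qed

\section{The hard case}\label{sec:hard}

\begin{thm}\label{thm:hard}
If $\Gamma$ is not tame, then for some $\eta>0$ it is NP-hard to
distinguish nonnegative energies from those with minimum at most $-\eta w$,
where $w>0$ is the total weight of the terms.
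\end{thm}
\pf For some $\delta>0$ it is NP-hard, given $G=(V,E)$ and $0\le k\le|E|$,
to distinguish $\mc(G)\le k$ from $\mc(G)\ge k+\delta|E|$ \cite{Has}. By
Lemma \ref{lem:tame}, some $\Lambda_B$ satisfies Theorem \ref{thm:TZ}(ii).
Build the energy of (ii) for $G$, and replace each variable that was fixed
to a label $b$ by the variable named $b$. We obtain a nonnegative energy
$F$ on a set $B\cup U$, of total weight $O(|E|)$, with
\[
\min_{u\in B^U}F(\id,u)=\alpha|E|-\beta\,\mc(G).
\]
The case of a single edge shows that $\alpha\ge\beta$. Let $P$ be a
nonnegative energy on $D$ whose zeros are the admissible maps, and set
\[
Q(h,u)=F(h,u)+(\alpha|E|-\beta k)\,\bar\mu(h)+L|E|\,P(h).
\]
This is an energy on $D\cup U$ of total weight $O(|E|)$. If the constant
$L$ is large, $Q$ is positive whenever $h$ is not admissible. For
admissible $h$, Lemma \ref{lem:seed}(a) gives
\[
\min_uQ(h,u)=\mu(h)\,\beta\,(k-\mc(G)).
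\]
So $Q$ is nonnegative in the first case. In the second case, $h=\id$ gives
a value of at most $-\beta\delta|E|$. \qed

\section{Symmetric solutions}\label{sec:sym}

A variable $v\in W$ is {\em critical} for a labeling $y$ of $W$ if $y$ is
non-null but the set $y(W\setminus\{v\})$ is null.

\begin{thm}\label{thm:sym}
Let $\Gamma$ be tame, and let a finite group $\cG$ act on a variable set
$W$. Let $H$ be a balanced $\cG$-invariant energy on $W$ that takes a
negative value. Then $H(y)<0$ for some $y$ that is $\cG$-invariant or has a
critical variable not fixed by $\cG$.
\end{thm}

The natural attempt is to apply a symmetric operation to the translates of
an optimal labeling. The result is invariant, but it may be null. To
prevent this we tie the labeling to a second copy, which is held still.

Let $W_0$ be the set of variables fixed by $\cG$. Throughout the section we
assume that $|\cG|\ge2$ and that
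\begin{equation}\label{eq:A}
\mbox{every critical variable of a labeling with $H<0$ lies in $W_0$.}
\end{equation}
Otherwise there is nothing to prove.

\subsection{Pairs of optimal labelings}

Let $M$ be an invariant mass on $W$, obtained by summing the translates of
any mass. Scale $H$ so that the minimum of $H/M$ over non-null labelings is
$-1$. Since $H$ is balanced, $N=H+M$ is a nonnegative energy. Its face
$\Phi$ is invariant and has a non-null member. On $\Phi$ we have $H=-M$. So
on $\Phi$ we may subtract multiples of $M$ from energies, and Lemma
\ref{lem:exist} applies to every non-null member of $\Phi$.

A {\em pair} is a couple $(y,y')$ of members of $\Phi$ that agree on $W_0$.
We view it as a labeling of two copies of $W$ glued along $W_0$. The pairs
form a face. A pair is {\em split} if $y$ is non-null and $y'$ is null.

A {\em mixture} of $y$ and $y'$ equals $y$ on some $T\subseteq W$ and $y'$
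elsewhere. Define the nonnegative energy
\[
J(y,y')=\sum_{T\subseteq W}N(y|_T,\,y'|_{W\setminus T}).
\]
It vanishes exactly when all mixtures lie in $\Phi$. In particular
$J(y,y)=0$ for $y\in\Phi$. Also $J(y,y')=J(y',y)=J(\sigma y,\sigma y')$ for
$\sigma\in\cG$.

\begin{lem}\label{lem:mix}
$J$ is positive on every split pair.
\end{lem}
\pf Suppose that all mixtures lie in $\Phi$. Change $y$ into $y'$ one
variable at a time. At some step a non-null member of $\Phi$ becomes null.
The variable changed is critical for that member and lies outside $W_0$,
contrary to (\ref{eq:A}). \qed

\subsection{Averaging a split pair does not lose mass}

\begin{lem}\label{lem:safe}
Let $(s,z)$ be a split pair with labels in a frame $B$, and let $q$ be an
admissible binary operation. If $q(s,s)$ is null, then so is $q(s,z)$.
\end{lem}
\pf We first prove the claim for a specially chosen null labeling $z_1$,
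and then transfer it to $z$.

Let $Z\subseteq B$ be the image of $z$. Let $X$ be the set of couples
$(h,h')$ of admissible maps that agree on $Z$. It is a face on two copies
of $D$ glued along $Z$. For $(h,h')\in X$, the couple $(hs,h's)$ is a pair,
because $s(W_0)=z(W_0)\subseteq Z$. By Lemma \ref{lem:seed}(b), $hs$ is
null if and only if $\mu(h)=0$.

Some member of $X$ has $\mu(h)>\mu(h')$. Indeed, take $h=\id$, and for $h'$
any map $D\to Z$ that fixes $Z$ pointwise; it is admissible since its image
is null. Let $\tau\ge0$ be the minimum of $J(hs,h's)/(\mu(h)-\mu(h'))$ over
all such members. By Lemma \ref{lem:pen} and (F3),
\[
Y=\{(h,h')\in X:\ J(hs,h's)=\tau\,(\mu(h)-\mu(h'))\}
\]
is a face. It contains $(\id,\id)$ and a member with $\mu(h)>\mu(h')$.

Let $\kappa<1$ be the minimum of $\mu(h')/\mu(h)$ over the members of $Y$
with $\mu(h)>0$. The members of $Y$ with $\mu(h')=\kappa\mu(h)$ again form
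a face. Take a minimizer $(h,h')$ and apply $h^-$ to it. We get
$(h_1,h_2)\in Y$, where $h_1$ is the identity on $B$, the map $h_2$ has
values in $B$, and $\mu(h_2)=\kappa$. By Lemma \ref{lem:seed}(c),
$\kappa=0$. Hence $h_2(B)$ is null. It contains $Z$, since $h_2$ agrees
with $h_1$ on $Z$.

Put $z_1=h_2s$. The pair $(s,z_1)$ is split, so $\tau=J(s,z_1)>0$ by Lemma
\ref{lem:mix}. As $J\ge0$, it follows that $\mu(h')\le\mu(h)$ throughout
$Y$. Applying $q$ to $(\id,\id)$ and $(h_1,h_2)$ gives $(h,h')\in Y$ with
$hs=q(s,s)$ and $h's=q(s,z_1)$. Since $q(s,s)$ is null, so is $q(s,z_1)$.

Every mixture $z'$ of $z$ and $z_1$ has its labels in the null set
$h_2(B)$, and so lies in $\Phi$. The mixtures of $q(s,z)$ and $q(s,z_1)$
are the labelings $q(s,z')$, which therefore lie in $\Phi$ too. Moreover
$z$ and $z_1$ agree on $W_0$. Thus $(q(s,z),q(s,z_1))$ is a pair on which
$J$ vanishes. By Lemma \ref{lem:mix} it is not split, so $q(s,z)$ is null.
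\qed

\begin{lem}\label{lem:mass}
Let $(s,z)$ be a split pair with labels in a frame $B$, and let $p$ be the
random binary operation given by tameness. Then $\Ex M(p(s,z))\ge M(s)/2$.
\end{lem}
\pf Consider the energy $q\mapsto H(q(s,z))+LM(q(s,s))$ on the variable set
$D^2$. By Lemma \ref{lem:safe}, for large $L$ it is nonnegative on the face
of admissible binary operations. So it agrees on that face with a
nonnegative energy.

Apply (\ref{eq:avg}) to the $B$-valued members $q_1(a,b)=e(a)$ and
$q_2(a,b)=e(b)$ of this face. The operation $p(q_1,q_2)$ stays in the face.
It sends $(s,s)$ to $s$ and $(s,z)$ to $p(s,z)$. Therefore
\[
\Ex H(p(s,z))+LM(s)\le\tfrac12\,(H(s)+H(z))+LM(s).
\]
The claim follows since $H(z)=0$, and $H=-M$ at $s$ and at
$p(s,z)\in\Phi$. \qed

\subsection{Tying the two copies}

\begin{lem}\label{lem:tie}
There is a face $R$ of pairs that contains no split pair, contains a pair
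whose first member is non-null, and is closed under
$(y,y')\mapsto(y,\sigma y')$ for all $\sigma\in\cG$.
\end{lem}
\pf If there is no split pair, take all pairs. Otherwise let
\[
K(y,y')=\sum_{\sigma\in\cG}J(y,\sigma y').
\]
This energy is symmetric in its two arguments and is $\cG$-invariant in
each of them. Omitting the term of the identity leaves a symmetric
nonnegative energy $K'=K-J$.

Let $\theta_1$ be the minimum of $K(s,z)/M(s)$ over split pairs. The pairs
$(s,z)$ with $z$ null and $K(s,z)=\theta_1M(s)$ form a face. By Lemma
\ref{lem:exist} we may therefore choose a minimizing split pair $(s,z)$
with labels in a frame. Let $y=p(s,z)=p(z,s)\in\Phi$, with $p$ as in Lemma
\ref{lem:mass}. Apply (\ref{eq:avg}) to $K'$ and the pairs $(s,z)$ and
$(z,s)$. Together with Lemmas \ref{lem:mix} and \ref{lem:mass} this gives
\[
\Ex K(y,y)=\Ex K'(y,y)\le K'(s,z)<K(s,z)=\theta_1M(s)\le2\theta_1\Ex M(y).
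\]
So some $y\in\Phi$ has $K(y,y)<2\theta_1M(y)$.

Let $\theta_2$ be the minimum of $K(y,y')/(M(y)+M(y'))$ over all pairs with
a positive denominator. We have just shown that $\theta_2<\theta_1$. Let
$R$ consist of the pairs with $K(y,y')=\theta_2(M(y)+M(y'))$. It is a face
by Lemma \ref{lem:pen}, and it has the required invariance. It contains no
split pair because $\theta_2<\theta_1$. It contains a pair with a non-null
member, which by symmetry can be taken to be the first. \qed

\noindent{\bf Proof of Theorem \ref{thm:sym}:} Take $(s,u)\in R$ with $s$
non-null. By Lemma \ref{lem:exist} we may assume that its labels lie in a
frame. Apply a symmetric idempotent operation of arity $|\cG|$, given by
tameness, to the pairs $(s,\sigma u)$ for $\sigma\in\cG$. The result is a
pair $(s,u^*)\in R$ with $u^*$ invariant. It is not split, so $u^*$ is
non-null and $H(u^*)=-M(u^*)<0$. \qed

\section{Exactness of the linear program}\label{sec:exact}

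\subsection{From a fractional solution to a symmetric instance}

We represent rational distributions by lists, as in the analysis of the
basic relaxation in \cite{KTZ}. Let $F$ be a nonnegative energy on $V$. Let
$\xi$ be a rational local distribution of level $k\ge r$, with common
denominator $m$. Put
\[
W=\{(v,t):\ v\in V,\ t\in D^m,\
\mbox{each label $a$ occurs $m\,\xi_{\{v\}}(a)$ times in $t$}\}.
\]
The symmetric group $\cG$ on the $m$ positions acts on $W$. Its orbits are
the {\em fibers}, the sets of elements with a given $v$.

A labeling $y$ of $W$ defines a local distribution $\xi^y$ of level $k$ as
follows. For $|T|\le k$, list $m$ labelings of $T$ with frequencies
$\xi_T$, in uniformly random order. Each $v\in T$ sees a sequence
$t_v\in D^m$, and receives the label $y(v,t_v)$. The marginals are
consistent, because the restriction of the list to $T'\subset T$ is a
uniformly ordered list for $\xi_{T'}$.

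Define $H(y)=\xi^y(F)$. It has the following properties.
\begin{itemize}
\item $H$ is a $\cG$-invariant energy on $W$, since each term of $F$ is
replaced by an average of $m!$ copies.
\item $H$ is balanced, by Lemma \ref{lem:vanish}.
\item The labeling $y^0(v,t)=t(1)$, which reads the first position, has
$\xi^{y^0}=\xi$.
\item If $y$ is invariant, then $\xi^y$ is a single labeling of $V$, and so
$H(y)\ge0$.
\end{itemize}

\subsection{Finding the seeds}

\begin{thm}\label{thm:lp}
If $\Gamma$ is tame, then $\xi(F)\ge0$ for every nonnegative energy $F$ and
every local distribution $\xi$ of level $2r$.
\end{thm}
\pf Fix $F$. A {\em counterexample with $j$ seeds} is a rational local
distribution $\xi$ of level $2r-j$ with $\xi(F)<0$, together with a set $S$
of $j$ variables, such that for each $v\in S$:
\begin{itemize}
\item $\xi$ gives $v$ a single label, and
\item the labels that $\xi$ uses on $V\setminus\{v\}$ form a null set.
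\end{itemize}
The local distributions form a rational polytope. So if the theorem fails
for $F$, there is a counterexample with no seeds. Take one with $j\le r$ as
large as possible, and construct $W$ and $H$ as above.

The fiber of $v\in S$ is a single variable $\hat v$, fixed by $\cG$. Let
$M_v$ be an invariant mass on $W\setminus\{\hat v\}$. The energy
$H+L\sum_{v\in S}M_v$ is balanced and invariant, and it is negative at
$y^0$. For large $L$ it is negative only where all the $M_v$ vanish. Since
$H\ge0$ at invariant labelings, Theorem \ref{thm:sym} gives a labeling $y$
with $H(y)<0$ and a critical variable $\hat u=(u,t)$ that is not fixed by
$\cG$. In particular $u\notin S$. Each $\hat v$ with $v\in S$ is also
critical for $y$, because $M_v(y)=0$. Let $A$ be the set of these $j+1$
critical variables.

Suppose first that $j=r$. The fiber of $u$ has an element other than
$\hat u$. It lies outside $A$; let $c$ be its label. For $T\subseteq A$,
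let $y^T$ be $y$ with the variables of $T$ relabeled $c$. Every term of $H$
omits one of the $r+1$ variables of $A$, so
\[
\sum_{T\subseteq A}(-1)^{|T|}H(y^T)=0.
\]
For $T\ne\emptyset$ the labels of $y^T$ lie in $y(W\setminus T)$, which is
null. The identity thus reduces to $H(y)=0$, a contradiction.

Hence $j<r$, and $\xi^y$ has level at least $r+1$. Conditioning it on the
label $b$ of $u$ gives rational local distributions $\zeta^b$ of level
$2r-j-1$, and $H(y)$ is an average of the values $\zeta^b(F)$. Let
$a=y(\hat u)$. For $b\ne a$, the distribution $\zeta^b$ uses only labels in
the null set $y(W\setminus\{\hat u\})$. So $\zeta^b(F)=0$ by Lemma
\ref{lem:vanish}, and therefore $\zeta^a(F)<0$.

Under $\zeta^a$, each $v\in S\cup\{u\}$ has a single label, and the other
variables use labels in the null set $y(W\setminus\{\hat v\})$. This is a
counterexample with $j+1$ seeds, contrary to the choice of $j$. \qed

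Local distributions of level $2r$ are, up to scaling, the linear
functionals that are nonnegative on all nonnegative functions of at most
$2r$ variables. By linear programming duality, Theorems \ref{thm:hard} and
\ref{thm:lp} give the dichotomy for nonnegativity.

\begin{thm}\label{thm:sign}
If $\Gamma$ is tame, every nonnegative energy is a sum of nonnegative
functions of at most $2r$ variables each. Otherwise, deciding whether an
energy is nonnegative is coNP-complete.
\end{thm}

\subsection{Solving the ratio problem}

\noindent{\bf Proof of Theorem \ref{thm:main}:} Suppose that
$\Gamma_\lambda$ is tame for every rational $\lambda>0$. A labeling $x$
with $g(x)>0$, taken with weight $1/g(x)$, is feasible for (LP). So the
value of (LP) lies between $0$ and $\OPT$. If it is smaller than $\OPT$,
choose a rational $\lambda$ strictly between the two. Then $f-\lambda g$ is
nonnegative, while an optimal solution $\xi$ of (LP) has
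$\xi(f-\lambda g)<0$. This contradicts Theorem \ref{thm:lp}.

To find an optimal labeling when $\OPT<\infty$, note that among any $|D|+1$
variables, two have the same label in some optimal labeling. Identifying
two variables gives another instance of $\cL$. So $O(|D|^2)$ calls to (LP)
find an identification that preserves $\OPT$. Repeat until at most $|D|$
variables remain, and enumerate their labelings. This proves (a).

Suppose instead that some $\Gamma_\lambda$ is not tame. The energies of
Theorem \ref{thm:hard} have the form $f-\lambda g$, with $g\le cw$ for a
constant $c>0$. If the energy is nonnegative, then $\OPT\ge\lambda$. If its
value at $x$ is at most $-\eta w$, then $g(x)>0$ and
$f(x)/g(x)\le\lambda-\eta/c$. This proves (b) with
$\varepsilon=\eta/(c\lambda)$.

It remains to decide between the cases. By substitution, the null sets, the
admissible maps and the frames are determined by energies on at most $|D|$
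variables. By Lemma \ref{lem:tame} and substitution, (\ref{eq:avg}) has to
be checked only for $m=2$, for energies on the variable set $B^2$, at the
two projections. Tameness of $\Gamma_\lambda$ is therefore a first order
statement about $\lambda$, finitely many weights and finitely many
probabilities. For rational $\lambda$ we may let the weights range over the
reals, since the cones involved are rational and polyhedral. By Tarski's
quantifier elimination, the set of $\lambda>0$ where the statement fails is
a computable finite union of intervals and algebraic points. One can decide
whether it contains a rational number. \qed

\section{Brief remarks about bipartitions and other problems}

The criterion becomes explicit in the usual setting of one segment and a
seeded background. Let $D=\{0,1\}$, and view functions as set functions. A
function is {\em superadditive} if
$\gamma(S\cup S')\ge\gamma(S)+\gamma(S')$ for disjoint $S$ and $S'$.

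Let $\cL$ consist of pairs $(\phi,0)$ and $(0,\psi)$ that vanish on the
empty set, and let it be closed under fixing arguments to $0$. To exclude
trivial problems, assume that some $\phi$ and some $\psi$ take a positive
value. All the sets $\Gamma_\lambda$ then have the same energies.

\begin{thm}
In this setting, Theorem \ref{thm:main}(a) holds if the functions $\phi$
and $-\psi$ are all submodular or all superadditive. Otherwise Theorem
\ref{thm:main}(b) holds.
\end{thm}
\pf By fixing and identifying arguments, both $x$ and $-x$ are energies.
So the only nonempty null set is $\{0\}$, the admissible maps are the
identity and the constant $0$, and the only frame is $\{0,1\}$. The
symmetric idempotent binary operations on it are $\min$ and $\max$. In the
submodular case, take each with probability $1/2$. In the superadditive
case the nonnegative energies are monotone, and we take $\min$.

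Conversely, suppose that tameness holds with probability $\pi$ on $\max$,
and that some function is not superadditive. Fixing and identifying its
arguments gives an energy $ax+by-cxy$ with $c>0$. Hence $x-xy$ is a
nonnegative energy. Inequality (\ref{eq:avg}) at $(1,1),(1,0)$ gives
$\pi\ge1/2$, and at $(1,0),(0,0)$ it gives $\pi\le1/2$. So every
nonnegative energy is submodular. Each $\phi$ and $-\psi$ becomes
nonnegative on adding $L\sum_ix_i$, and is therefore submodular. \qed

In the superadditive case a single node is optimal. So in this setting,
unless P$=$NP, the submodularity behind the cut algorithms of \cite{Hoc} is
the only way for a tractable criterion to favor a segment of more than one
pixel.

Theorem \ref{thm:main} concerns all the instances of a language. A hard
language may become easy on restricted graphs, as ratio cut does on planar
graphs \cite{WS}. The theorem also allows no hard constraints other than
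seeds. Our proof uses finite values when it mixes two labelings, and we
leave open whether the classification of \cite{KKR} has a counterpart for
ratios.

\end{document}
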